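\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Excess Risk Bounds for Stochastic Recursive Momentum\\ in Convex $K$-Level Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SVMR applies a stochastic recursive momentum (STORM) estimator to every level of a $K$-level compositional problem. Suppose that it samples with replacement from training sets of sizes $n_1,\dots,n_K$ and that the empirical risk is convex. Pan et al.\ (2024) showed that it then reaches the optimal excess risk after $T\asymp\max_k n_k^{5/2}$ iterations. We find the correct exponent. Let $N=\min_k n_k$. (1) Under the same assumptions, SVMR with a constant step size and momentum parameter $1/t$ has dimension-free excess risk $O(T^{-1/3}+N^{-1/2})$, so $T\asymp N^{3/2}$ iterations suffice. (2) For every $K\ge3$, $\Omega(N^{3/2})$ iterations are necessary, with no logarithmic gap. This holds for every constant step size at most one, for the usual constant or polynomially decaying momentum parameters, and for both the last and the averaged iterate. The obstruction is overfitting caused by the estimators, although every level is smooth and every empirical risk is convex. (3) Under strong convexity the excess risk is $O(1/T+1/N)$, whereas the earlier bound was $O(N^{-1/2})$ after $\max_k n_k^{7/6}$ iterations.
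\end{abstract}

\section{Introduction}
In $K$-level stochastic optimization the objective is a composition of $K$ expectations. Such objectives appear in policy evaluation, meta-learning and risk-averse optimization \cite{wang,chen,jiang}. Substituting one sample for each expectation gives a biased gradient, so algorithms keep running estimates of the intermediate quantities. The method of Jiang et al.\ \cite{jiang} uses the STORM estimator \cite{storm} for the value and the Jacobian of each level. It is called SMVR there and SVMR in \cite{pan}, whose name we adopt.

Pan et al.\ \cite{pan} studied how SVMR generalizes when it is run on a fixed training set with $n_k$ examples at level $k$. For convex problems, their main result is an excess risk of $O(\sum_k n_k^{-1/2})$ after $T\asymp\max_k n_k^{5/2}$ iterations. This risk is optimal. The iteration count, however, is far above the linear count of SGD on one-level problems \cite{hardt}. They suggest that the errors of the estimators are responsible, but they prove only upper bounds. Two questions remain. How many iterations does SVMR need? Can its estimators actually cause overfitting?

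We answer both. With $N=\min_k n_k$, our contributions are the following.
\begin{itemize}
\item In the convex setting, SVMR has excess risk $O(T^{-1/3}+N^{-1/2})$ for every fixed $K$ (Theorem~\ref{thm:main}). The iteration count drops from $\max_k n_k^{5/2}$ to $\min_k n_k^{3/2}$. The result covers the last iterate and does not assume that the iterates are bounded.
\item For $K\ge3$ this rate is attained in the worst case whenever $T\ge8N\log N$, and shorter runs also miss the optimal risk (Theorem~\ref{thm:lower}). The lower bound holds over a class of parameter choices that contains both ours and that of \cite{pan}. Within this class the iteration complexity is therefore $\Theta(N^{3/2})$.
\item In the strongly convex setting, SVMR has excess risk $O(1/N)$ after $T\asymp N$ iterations (Theorem~\ref{thm:sc}). This improves both the risk and the iteration count of \cite{pan}.
\end{itemize}

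\section{Related Work}
\textbf{Algorithmic stability and generalization.} Uniform stability was introduced in \cite{be} and applied to gradient methods in \cite{hardt,fv}. The second-moment argument behind our Lemma~\ref{lem:moment} comes from \cite{bkz,lei} and is also used in \cite{yang,pan}. Optimal risk bounds for one-level SVRG and SAGA, and stability bounds for momentum SGD, were obtained recently in \cite{svrg,sgdm}. For two-level problems, Yang et al.\ \cite{yang} obtain the optimal convex risk after $n^{7/2}$ iterations of SCGD or $n^{5/2}$ iterations of SCSC, where $n$ is the larger sample size. We know of no published improvement of the $K$-level bound of \cite{pan}.

Our lower bound borrows two devices from work on nonsmooth convex losses. One is to have many directions indexed by subsets of the sample space \cite{ssss,feldman,akl}. The other is to record the observed examples in the iterate \cite{ssk,vkl}. Those lower bounds for gradient methods exploit the nonsmoothness of the loss. Here the levels are smooth, and the instability has to come from the estimators.

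\textbf{Stochastic compositional optimization.} Convergence has been studied extensively; see \cite{wang,chen,jiang,jiang26} and the references there. With a fresh population sample at every step, a stage-wise version of SVMR needs $O(\varepsilon^{-2})$ samples for convex problems and $O(1/(\mu\varepsilon))$ for $\mu$-strongly convex ones \cite{jiang}. If examples are reused, these results control only the empirical risk. Our Lemma~\ref{lem:track} is a weighted form of the estimator recursions in \cite{jiang}. For one-level problems, it is known that a momentum parameter of order $1/t$ gives squared error $O(1/t)$ when the query points move slowly \cite{sfw,mu2}. Those algorithms enforce slow movement by averaging. We show that the plain gradient steps of SVMR are already slow enough.

\section{Preliminaries and Warm Up}
This section states the problem and the assumptions, and then gives a first theorem relating generalization to stability.

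\subsection{$K$-level Stochastic Optimization}
Let $\X\subseteq\R^{d}$ be closed and convex with nonempty interior; $\X=\R^d$ is allowed. Level $k$ consists of a distribution $P_k$ and continuously differentiable maps $f_k^\nu:\R^{d_{k-1}}\to\R^{d_k}$, where $d_0=d$ and $d_K=1$. The training set $S=(S_1,\dots,S_K)$ has $n_k$ examples from $P_k$ in $S_k$, all independent. Let $f_k$ and $f_{k,S}$ be the averages of $f_k^\nu$ over $P_k$ and $S_k$. The population and empirical risks are
\[
F=f_K\circ\cdots\circ f_1,\qquad F_S=f_{K,S}\circ\cdots\circ f_{1,S}.
\]
We write $\nabla f$ for the transposed Jacobian. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

At time $t$, SVMR sets $u_t^0=x_t$. For $k=1,\dots,K$ it draws $\nu$ uniformly from $S_k$, independently of all other draws, and computes
\begin{align}
u_t^k&=f_k^{\nu}(u_t^{k-1})+(1-\beta_t)\bigl(u_{t-1}^k-f_k^{\nu}(u_{t-1}^{k-1})\bigr),\label{eq:u}\\
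v_t^k&=\Pi_{L_f}\bigl[\nabla f_k^{\nu}(u_t^{k-1})+(1-\beta_t)\bigl(v_{t-1}^k-\nabla f_k^{\nu}(u_{t-1}^{k-1})\bigr)\bigr].\label{eq:v}
\end{align}
It then updates
\begin{equation}\label{eq:x}
x_{t+1}=\Pi_\X(x_t-\eta_tg_t),\qquad g_t=v_t^1v_t^2\cdots v_t^K.
\end{equation}
Here $\Pi_{L_f}$ returns the nearest matrix of operator norm at most $L_f$. The parameters $\beta_t$ lie in $[0,1]$, and $\beta_1=1$, which is the one-sample initialization of \cite{jiang}. For $K=1$ the method is STORM. The output is
\begin{equation}\label{eq:out}
A(S)=\sum_{t=1}^T\pi_tx_t,\qquad 0\le\pi_1\le\cdots\le\pi_T,\quad\sum_t\pi_t=1,
\end{equation}
for $T\ge2$ and any fixed weights of this form. This includes the last iterate and the uniform average.

\subsection{Concept of Excess Risk}
We assume that $F$ has a minimizer $x_*$ over $\X$ with $\|x_1-x_*\|\le D$. The excess risk is $\E[F(A(S))-F(x_*)]$, where the expectation is over $S$ and the draws. Let $S^{l,k}$ be $S$ with the $l$-th example of $S_k$ replaced by an independent copy.

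\begin{definition}[Uniform Stability]
A deterministic algorithm $B$ is $(\epsilon_1,\dots,\epsilon_K)$-stable if $\|B(S)-B(S^{l,k})\|\le\epsilon_k$ almost surely for all $l$ and $k$.
\end{definition}

In the next two assumptions, $y$ and $y'$ range over $\X$ if $k=1$ and over $\R^{d_{k-1}}$ otherwise.

\begin{assumption}[Lipschitz Continuity and Smoothness]\label{as:lip}
For all $k,\nu,y,y'$, we have $\|\nabla f_k^\nu(y)\|_{\rm op}\le L_f$ and $\|\nabla f_k^\nu(y)-\nabla f_k^\nu(y')\|\le L_f\|y-y'\|$.
\end{assumption}

\begin{assumption}[Bounded Noise]\label{as:noise}
For all $k,\nu,\nu',y$, we have $\|f_k^\nu(y)-f_k^{\nu'}(y)\|\le\sigma$ and $\|\nabla f_k^\nu(y)-\nabla f_k^{\nu'}(y)\|\le\sigma$.
\end{assumption}

\begin{remark}
For $n_k\ge2$, these conditions follow from Assumptions 1--3 of \cite{pan}, with differences of Jacobians measured in Frobenius norm. That paper bounds the empirical variances and the smoothness of $f_{k,S}$ for almost every $S$. Fix $y$ and two points in the support of the law of $f_k^\nu(y)$. With positive probability, $\lfloor n_k/2\rfloor$ examples give values near the first point and the others give values near the second. So an almost sure variance bound $\sigma_f^2$ forces the points to be within $3\sigma_f$ of each other. The same argument applies to Jacobians. Likewise, all examples can fall near any one support point of $\nabla f_k^\nu(y)-\nabla f_k^\nu(y')$, which gives smoothness of the individual maps. It remains to take $y,y'$ in a countable dense set, discard a null set of examples, and use continuity.
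\end{remark}

By the chain rule, $\nabla F$ and $\nabla F_S$ are $L$-Lipschitz on $\X$ for some $L=L(K,L_f)$. In the upper bounds, $C$ and $O(\cdot)$ hide constants that depend only on $K,L_f,\sigma,D$, and on $\mu$ under strong convexity. In particular, $\sum_kn_k^{-1/2}\asymp N^{-1/2}$.

\subsection{Generalization of the $K$-level Optimization}
An algorithm need not be very stable in order to generalize. It is enough that it stays moderately close to a stable one.

\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:lip}--\ref{as:noise} hold. Let $A$ and $B$ take values in $\X$, let $B$ be $(\epsilon_1,\dots,\epsilon_K)$-stable, and put $\kappa=\sum_k(\epsilon_k+n_k^{-1/2})$. Then
\[
\E\,|F(A(S))-F_S(A(S))|\le C\bigl(\kappa+\kappa^2+\E\|A(S)-B(S)\|^2\bigr).
\]
\end{theorem}

\begin{remark}
In \cite[Theorems 1 and 4]{pan}, the accumulated error of the estimators is part of the stability parameter and enters the risk linearly. In Theorem~\ref{thm:gen} it will enter through $\|A(S)-B(S)\|$, which is squared.
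\end{remark}

\section{Stability and Generalization}
We treat the convex and the strongly convex setting in turn. Assumptions~\ref{as:lip}--\ref{as:noise} hold throughout, and all proofs are in the appendices.

\subsection{Convex Setting}
Suppose that $F_S$ is almost surely convex on $\X$. The individual levels need not be convex or monotone. For a sufficiently small constant $c_0=c_0(K,L_f,\sigma,D)\in(0,1]$, we use parameters satisfying
\begin{equation}\label{eq:par}
\beta_t=\frac1t,\qquad \eta_t=\eta\le\min\Bigl\{\frac{c_0}{\sqrt T},\frac{\sqrt N}{T}\Bigr\}.
\end{equation}

\textbf{Stability Results.} The stable algorithm is full-batch gradient descent, which is used only in the analysis. Let $z_1=x_1$, $z_{t+1}=\Pi_\X(z_t-\eta\nabla F_S(z_t))$ and $B(S)=\sum_t\pi_tz_t$.

\begin{theorem}[$K$-level, Stability, Convex]\label{thm:stab}
Under \eqref{eq:par}, $B$ is stable with $\epsilon_k\le C\eta T/n_k$, and SVMR satisfies
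\[
\E\|g_t-\nabla F_S(x_t)\|^2\le\frac Ct\quad(t<T),\qquad \E\|A(S)-B(S)\|^2\le C\eta^2T.
\]
\end{theorem}

\begin{remark}
The error $C/t$ is what one would get by averaging $t$ samples at a fixed point. The analysis in \cite{pan} bounds each step by $O(\eta)$, which gives squared error of order $\beta+\eta^2/\beta\ge\eta$. We use instead that accurate gradients of a convex function produce short steps, and that short steps keep the gradients accurate.
\end{remark}

\textbf{Generalization Results.} The same argument controls the empirical risk.

\begin{theorem}[Optimization, Convex]\label{thm:opt}
Under \eqref{eq:par}, $\E[F_S(A(S))-F_S(x_*)]\le C\bigl((\eta T)^{-1}+N^{-1/2}\bigr)$.
\end{theorem}

Theorems~\ref{thm:gen}--\ref{thm:opt} give our main upper bound.

\begin{theorem}[Excess Risk Bound, Convex]\label{thm:main}
Let $K\ge1$. Under \eqref{eq:par},
\[
\E[F(A(S))-F(x_*)]\le C\Bigl(\frac1{\eta T}+\eta^2T+\frac1{\sqrt N}\Bigr).
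\]
The choice $\eta=c_0\min\{T^{-2/3},\sqrt N/T\}$ gives excess risk $O(T^{-1/3}+N^{-1/2})$. In particular, the excess risk is $O(\sum_kn_k^{-1/2})$ for every $T\ge N^{3/2}$.
\end{theorem}

\begin{remark}
Theorem 6 of \cite{pan} reaches this risk at $T\asymp\max_kn_k^{5/2}$. It treats the uniform average and also assumes that the iterates stay within bounded mean square distance of the empirical minimizer.
\end{remark}

\textbf{Lower Bounds.} The estimators at time $t$ give the draw at time $s\le t$ the weight
\[
w_{s,t}=\beta_s\prod_{s<i\le t}(1-\beta_i),\qquad\text{and}\quad\sum_{s\le t}w_{s,t}=1.
\]

\begin{definition}\label{def:reg}
The sequence $\beta_1=1,\beta_2,\dots,\beta_T$ is \emph{regular} if there is a $\beta$ such that $\beta_t\ge\beta$ for all $t$, and $w_{s,t}\le4\beta$ whenever $s\le t$ and $t\ge T/4$.
\end{definition}

The sequences $\beta_t=t^{-b}$ with $0\le b\le1$ and $\beta_t=\max\{\beta,1/t\}$ are regular. Indeed, $t\beta_t$ is nondecreasing for them, so $w_{s,t}\le s\beta_s/t\le\beta_t\le4\beta_T$ when $t\ge T/4$. Every constant choice $\beta_t=\beta\ge4(\log T)/T$ for $t\ge2$ is also regular, because $w_{1,t}\le e/T$ when $t\ge T/4$. This covers $\beta=T^{-b}$ for each $b<1$ and large $T$, including the choice $T^{-4/5}$ of \cite{pan}.

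\begin{theorem}[Excess Risk Lower Bound, Convex]\label{thm:lower}
There are absolute constants $L_f,\sigma,c,N_0>0$ with the following property. Let $K\ge3$, $n_1=\dots=n_K=N\ge N_0$ and $T\ge2$. Fix a constant step size $\eta\in(0,1]$, a regular sequence $(\beta_t)$, and weights as in \eqref{eq:out}. Then there is a problem on a Euclidean unit ball, with $x_1=0$, that satisfies Assumptions~\ref{as:lip}--\ref{as:noise}, has $F$ and every $F_S$ convex, and on which
\[
\E[F(A(S))-F(x_*)]\ge
\begin{cases}
c\,(T^{-1/3}+N^{-1/2}),&T\ge8N\log N,\\
c\,N^{-0.49},&T<8N\log N.
\end{cases}
\]
Hence a dimension-free guarantee of $O(N^{-1/2})$ requires $T=\Omega(N^{3/2})$.
\end{theorem}

\begin{remark}
With three levels, the product of two means can be computed in two ways. The results agree exactly in $F$ and in every $F_S$, but their SVMR estimates differ by a weighted sample covariance. A term that vanishes with this difference cannot affect the convexity of $F_S$, yet it acts on the iterates. We use such a term to push the iterate in a direction along which $F_S$ is flat and $F$ grows. The exponent $0.49$ is not optimized; what matters is that it is below $1/2$.
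\end{remark}

The construction needs both high dimension and reuse of examples. If either is removed, linearly many iterations suffice.

\begin{corollary}\label{cor}
Let $T=N$, $\eta=c_0/\sqrt N$ and $\beta_t=1/t$.
\textnormal{(i)} If $\X$ has diameter at most $D$, the excess risk is $O(\sqrt{d/N})$.
\textnormal{(ii)} If $F$ is convex and step $t$ uses the $t$-th example of each $S_k$ in place of a random draw, the excess risk is $O(N^{-1/2})$.
\end{corollary}

The rate in (ii) is known for stage-wise SVMR \cite{jiang}. We include it to make clear that Theorem~\ref{thm:lower} concerns sampling with replacement and is not an oracle lower bound.

\subsection{The Strongly Convex Setting}
\begin{theorem}[Excess Risk Bound, Strongly Convex]\label{thm:sc}
Suppose that $F_S$ is almost surely $\mu$-strongly convex on $\X$. With $\beta_t=1/t$ and $\eta_t=\min\{1/L,8/(\mu t)\}$,
\[
\E[F(x_T)-F(x_*)]\le C\Bigl(\frac1T+\frac1N\Bigr).
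\]
\end{theorem}

\begin{remark}
Theorem 11 of \cite{pan} gives $O(N^{-1/2})$ at $T\asymp\max_kn_k^{7/6}$. Theorem~\ref{thm:sc} reaches that risk at $T\asymp\sqrt N$. Its dependence on $T$ and $N$ is optimal already for $K=1$ \cite{agarwal}. We do not claim optimal dependence on $\mu$.
\end{remark}

\section{Conclusion}
On convex problems with at least three levels, SVMR with sampling with replacement reaches the optimal dimension-free excess risk in $\Theta(N^{3/2})$ iterations. Its estimators can harm generalization, as \cite{pan} suggested, but the harm is quadratic in their accumulated error. The lower bound is proved for constant step sizes at most one and regular momentum sequences. It leaves open arbitrary schedules and the case $K=2$, where only the upper bound applies. We have not treated COVER, the two-level method in \cite{pan} that keeps no estimator of the outer gradient, and our constants may grow exponentially with $K$.

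\appendix
\section{Results Summary and Corresponding Algorithm}
Table~\ref{tab} compares the guarantees, and Algorithm~\ref{alg} lists the method.

\begin{table}[ht]
\centering
\caption{Excess risk of SVMR with sampling with replacement, where $N=\min_kn_k$.}\label{tab}
\begin{tabular}{llll}
\toprule
Setting&Reference&Excess risk&Iterations\\
\midrule
Convex&\cite[Theorem 6]{pan}&$O(N^{-1/2})$&$O(\max_kn_k^{5/2})$\\
&Theorem~\ref{thm:main}&$O(N^{-1/2})$&$O(N^{3/2})$\\
&Theorem~\ref{thm:lower} ($K\ge3$)&$O(N^{-1/2})$&$\Omega(N^{3/2})$\\
\midrule
Strongly convex&\cite[Theorem 11]{pan}&$O(N^{-1/2})$&$O(\max_kn_k^{7/6})$\\
&Theorem~\ref{thm:sc}&$O(N^{-1})$&$O(N)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[ht]
\caption{SVMR \cite{jiang,pan}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Training set $S$, point $x_1\in\X$, sequences $(\eta_t)$, $(\beta_t)$, $(\pi_t)$ with $\beta_1=1$
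\FOR{$t=1,\dots,T-1$}
\STATE Set $u_t^0=x_t$
\STATE For $k=1,\dots,K$, draw $\nu$ uniformly from $S_k$ and compute $u_t^k,v_t^k$ by \eqref{eq:u}--\eqref{eq:v}
\STATE Compute $x_{t+1}$ by \eqref{eq:x}
\ENDFOR
\STATE Return $A(S)=\sum_t\pi_tx_t$
\end{algorithmic}
\end{algorithm}

\section{Useful Lemmas}
\begin{lemma}\label{lem:chain}
Let $u^0=x\in\X$. For any vectors $u^1,\dots,u^K$ and matrices $v^1,\dots,v^K$ of the appropriate sizes with $\|v^k\|_{\rm op}\le L_f$,
\[
|u^K-F_S(x)|+\|v^1\cdots v^K-\nabla F_S(x)\|\le C\sum_{k=1}^K\bigl(\|u^k-f_{k,S}(u^{k-1})\|+\|v^k-\nabla f_{k,S}(u^{k-1})\|\bigr).
\]
\end{lemma}
\begin{proof}
Let $y^0=x$ and $y^k=f_{k,S}(y^{k-1})$. Then
\begin{align*}
\|u^k-y^k\|&\le\|u^k-f_{k,S}(u^{k-1})\|+L_f\|u^{k-1}-y^{k-1}\|,\\
\|v^k-\nabla f_{k,S}(y^{k-1})\|&\le\|v^k-\nabla f_{k,S}(u^{k-1})\|+L_f\|u^{k-1}-y^{k-1}\|.
\end{align*}
By induction on $k$, both left sides are at most $C$ times the sum in the statement. Replacing the factors one at a time bounds the error of the product by $L_f^{K-1}\sum_k\|v^k-\nabla f_{k,S}(y^{k-1})\|$.
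\end{proof}

The next lemma collects two standard facts about gradient steps.

\begin{lemma}\label{lem:step}
Let $H$ be convex with $L$-Lipschitz gradient on $\X$, and let $\eta\le1/L$. The map $x\mapsto\Pi_\X(x-\eta\nabla H(x))$ is nonexpansive on $\X$. Moreover, for $x,z\in\X$ and $x^+=\Pi_\X(x-\eta\nabla H(x)-\eta r)$,
\begin{equation}\label{eq:step}
\eta\bigl(H(x^+)-H(z)\bigr)\le\tfrac12\|x-z\|^2-\tfrac12\|x^+-z\|^2+\eta\|r\|\,\|x^+-z\|.
\end{equation}
\end{lemma}
\begin{proof}
Near a segment in the interior of $\X$, the mollifications of $H$ have Hessians between $0$ and $LI$. Hence $I-\eta\nabla H$ is nonexpansive on the interior, and on $\X$ by continuity. The projection is also nonexpansive. For \eqref{eq:step}, convexity and smoothness give
\[
H(x^+)-H(z)\le\langle\nabla H(x),x^+-z\rangle+\tfrac L2\|x^+-x\|^2.
\]
Combine this with the projection inequality
\[
\eta\langle\nabla H(x)+r,x^+-z\rangle\le\tfrac12\bigl(\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2\bigr).\qedhere
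\]
\end{proof}

\begin{lemma}[cf.\ \cite{bkz,lei}]\label{lem:moment}
Let $\phi(x;\nu)$ take values in a Euclidean space and be $\ell$-Lipschitz in $x$. Suppose that $\|\phi\|\le\sigma$ and $\E_{\nu\sim P_k}\phi(x;\nu)=0$ for all $x$. If $B$ is $(\epsilon_1,\dots,\epsilon_K)$-stable, then
\[
\Bigl(\E\Bigl\|\frac1{n_k}\sum_{\nu\in S_k}\phi(B(S);\nu)\Bigr\|^2\Bigr)^{1/2}\le2\ell\epsilon_k+\frac{\sigma}{\sqrt{n_k}}.
\]
\end{lemma}
\begin{proof}
Write $S_k=(\nu_i)$ and fix independent copies $(\nu_i')$. Let $S^i$ and $S^{ij}$ be $S$ with the indicated examples replaced by their copies. Put $\psi_i=\phi(B(S^i);\nu_i)$ and $\psi_i^j=\phi(B(S^{ij});\nu_i)$. The average in the statement is within $\ell\epsilon_k$ of the average of the $\psi_i$.

Let $i\ne j$. The vector $\psi_i^j$ does not depend on $\nu_j$, while $\psi_j$ and $\psi_j^i$ have mean zero over $\nu_j$. The same holds with $i$ and $j$ exchanged. Therefore
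\[
\E\langle\psi_i,\psi_j\rangle=\E\langle\psi_i-\psi_i^j,\psi_j-\psi_j^i\rangle\le\ell^2\epsilon_k^2.
\]
So the average of the $\psi_i$ has second moment at most $\sigma^2/n_k+\ell^2\epsilon_k^2$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $Z$ be a polynomial of degree at most four in independent random signs, each of which takes both values with probability at least $1/4$. Then $\Pr(|Z|\ge\|Z\|_2/2)\ge c$ for an absolute $c>0$. If the degree is at most two, then also $\Pr(|Z|>8e\|Z\|_2\log T)\le T^{-2}$ for $T\ge3$.
\end{lemma}
\begin{proof}
Hypercontractivity \cite[Theorem 10.21]{od} gives $\|Z\|_q\le(2\sqrt{q-1})^{r}\|Z\|_2$ for degree at most $r$ and $q\ge2$. For the first claim, take $q=4$ and apply the Paley--Zygmund inequality to $Z^2$. For the second, take $q=2\log T$ and apply Markov's inequality to $|Z|^q$.
\end{proof}

\section{$K$-level Stochastic Optimization: Upper Bounds}
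Write $e_t=g_t-\nabla F_S(x_t)$ and $s_t=x_{t+1}-x_t$. The projection in \eqref{eq:v} ensures that $\|s_t\|\le\eta_tL_f^K$.

\begin{lemma}\label{lem:track}
If $\beta_t=1/t$, then for any step sizes
\[
\E\|e_t\|^2\le\frac C{t^2}\Bigl(t+\sum_{i<t}i^2\,\E\|s_i\|^2\Bigr).
\]
\end{lemma}
\begin{proof}
Put $a_t^k=u_t^k-f_{k,S}(u_t^{k-1})$, $b_t^k=v_t^k-\nabla f_{k,S}(u_t^{k-1})$ and
\[
W_t^k=t+\sum_{i=2}^t(i-1)^2\,\E\|u_i^k-u_{i-1}^k\|^2.
\]
Fix $k$. Let $\nu_t$ be the draw at level $k$ and time $t$, and let $\xi_t=f_k^{\nu_t}-f_{k,S}$. By \eqref{eq:u},
\[
ta_t^k=(t-1)a_{t-1}^k+\Bigl[\xi_t(u_t^{k-1})+(t-1)\bigl(\xi_t(u_t^{k-1})-\xi_t(u_{t-1}^{k-1})\bigr)\Bigr].
\]
The bracket has mean zero given $S$ and all draws made before $\nu_t$. Its norm is at most $\sigma+2L_f(t-1)\|u_t^{k-1}-u_{t-1}^{k-1}\|$. The Jacobian error satisfies the analogous identity before projection. The projection does not increase this error, since $\nabla f_{k,S}$ lies in the convex set onto which we project. Summing second moments gives
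\begin{equation}\label{eq:ab}
t^2\,\E\bigl(\|a_t^k\|^2+\|b_t^k\|^2\bigr)\le CW_t^{k-1}.
\end{equation}
For $i\ge2$, \eqref{eq:u} also gives
\[
u_i^k-u_{i-1}^k=f_k^{\nu_i}(u_i^{k-1})-f_k^{\nu_i}(u_{i-1}^{k-1})+\tfrac1i\bigl(\xi_i(u_{i-1}^{k-1})-a_{i-1}^k\bigr).
\]
Consequently,
\[
W_t^k\le t+3L_f^2W_t^{k-1}+3\sigma^2t+3\sum_{i<t}\E\|a_i^k\|^2\le CW_t^{k-1}.
\]
The last step uses \eqref{eq:ab}, the monotonicity of $W_i^{k-1}$ in $i$, and $\sum_ii^{-2}<\infty$. Hence $W_t^k\le CW_t^0$ for every $k$. Now apply Lemma~\ref{lem:chain} and \eqref{eq:ab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $G=F-F_S$, $y_0(x)=x$ and $y_k=f_k\circ y_{k-1}$. Lemma~\ref{lem:chain} with $u^k=y_k(x)$ and $v^k=\nabla f_k(y_{k-1}(x))$ gives
\begin{equation}\label{eq:G}
|G(x)|+\|\nabla G(x)\|\le C\sum_k\bigl(\|(f_{k,S}-f_k)(y_{k-1}(x))\|+\|(\nabla f_{k,S}-\nabla f_k)(y_{k-1}(x))\|\bigr).
\end{equation}
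Each norm on the right is that of an average as in Lemma~\ref{lem:moment}, with $\ell=2L_f^k$. Writing $A=A(S)$ and $B=B(S)$, we get
\begin{equation}\label{eq:GB}
\E\bigl(|G(B)|^2+\|\nabla G(B)\|^2\bigr)\le C\kappa^2.
\end{equation}
Since $\nabla G$ is $2L$-Lipschitz,
\[
|G(A)|\le|G(B)|+\tfrac12\|\nabla G(B)\|^2+(L+\tfrac12)\|A-B\|^2.
\]
Taking expectations proves the theorem.
\end{proof}

Both settings below use the auxiliary function
\[
H(x)=F_S(x)-\langle q,x\rangle,\qquad q=\nabla F_S(x_*)-\nabla F(x_*).
\]
It is convex and has $\nabla H(x_*)=\nabla F(x_*)$. The first-order condition for $x_*$ therefore shows that $x_*$ minimizes $H$ over $\X$. Applying \eqref{eq:GB} to the constant algorithm $x_*$ gives
\begin{equation}\label{eq:q}
\E\|q\|^2+\E|F(x_*)-F_S(x_*)|^2\le C/N.
\end{equation}
We put $r_t=e_t+q$, so that $g_t=\nabla H(x_t)+r_t$. We also put $h_t=H(x_t)-H(x_*)\ge0$ and $\delta_t=\|x_t-x_*\|$.

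\subsection{Convex Setting}
\begin{proof}[Proof of Theorems~\ref{thm:stab} and~\ref{thm:opt}]
Take $c_0\le1/L$ and let $\Lambda=\eta\sum_{t<T}\|r_t\|$. The point $x_*$ is fixed by the projected gradient map of $H$. Lemma~\ref{lem:step} therefore gives $\delta_{t+1}\le\delta_t+\eta\|r_t\|$, and so $\delta_t\le D+\Lambda$. Applying \eqref{eq:step} with $z=x_*$ and with $z=x_t$ gives
\begin{align}
\eta h_{t+1}&\le\tfrac12(\delta_t^2-\delta_{t+1}^2)+\eta\|r_t\|(D+\Lambda),\label{eq:one}\\
\eta(h_{t+1}-h_t)&\le-\tfrac14\|s_t\|^2+\eta^2\|r_t\|^2.\label{eq:two}
\end{align}
Define $Y=\frac12D^2+\Lambda(D+\Lambda)+\eta^2\sum_{t<T}t\|r_t\|^2$. Summing \eqref{eq:one} gives the first bound below. Summing \eqref{eq:one} plus $(t-1)$ times \eqref{eq:two}, as in the usual potential argument for gradient descent, gives the second:
\begin{equation}\label{eq:pot}
\eta\sum_{t=2}^Th_t\le Y,\qquad \eta mh_{m+1}+\frac14\sum_{t\le m}(t-1)\|s_t\|^2\le Y\quad(m<T).
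\end{equation}

\emph{The gradient error.} Let $V=\sum_{t<T}t\,\E\|s_t\|^2$, which is finite. Lemma~\ref{lem:track} and \eqref{eq:q} give
\[
\E\|e_t\|^2\le\frac{C(1+V)}t,\qquad\E\|r_t\|^2\le\frac{C(1+V)}t+\frac CN.
\]
By Minkowski's inequality and \eqref{eq:par},
\[
\E\Lambda^2+\eta^2\sum_{t<T}t\,\E\|r_t\|^2\le C\eta^2T(1+V)+\frac{C\eta^2T^2}N\le Cc_0^2V+C.
\]
Hence $\E Y\le C+Cc_0^2V$. On the other hand, \eqref{eq:pot} gives $V\le\E\|s_1\|^2+8\E Y$. Thus $V\le C+Cc_0^2V$, where $C$ does not depend on $c_0\le1$. For $c_0$ small enough we conclude that $V$, $\E Y$ and $\E\Lambda^2$ are at most $C$. In particular, $\E\|e_t\|^2\le C/t$.

\emph{Stability.} By nonexpansiveness, $\|x_{t+1}-z_{t+1}\|\le\|x_t-z_t\|+\eta\|e_t\|$. So $\|A(S)-B(S)\|\le\eta\sum_{t<T}\|e_t\|$, whose second moment is at most $C\eta^2T$ by Minkowski's inequality.

Now let $S'=S^{l,k}$. Apply Lemma~\ref{lem:chain} with the intermediate values and Jacobians of $F_{S'}$. Only level $k$ contributes, so $\|\nabla F_S-\nabla F_{S'}\|\le C/n_k$ on $\X$. By nonexpansiveness, the distance between the two gradient descent trajectories grows by at most $C\eta/n_k$ per step. This proves Theorem~\ref{thm:stab}.

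\emph{Optimization.} We have $h_1\le3L_f^KD$. Hence \eqref{eq:pot} gives $\sum_t\E h_t\le C/\eta$, and $\E h_t\le C/(\eta T)$ for $t>T/2$. Since $\pi_t\le2/T$ for $t\le T/2$, convexity gives
\[
\E[H(A(S))-H(x_*)]\le\sum_t\pi_t\E h_t\le\frac C{\eta T}.
\]
Finally, $\E\langle q,A(S)-x_*\rangle\le\E[\|q\|(D+\Lambda)]\le C/\sqrt N$. This proves Theorem~\ref{thm:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $A=A(S)$, write
\begin{equation}\label{eq:dec}
F(A)-F(x_*)=[F(A)-F_S(A)]+[F_S(A)-F_S(x_*)]+[F_S(x_*)-F(x_*)].
\end{equation}
Since $\eta T\le\sqrt N$, Theorem~\ref{thm:stab} gives $\kappa\le C/\sqrt N$. By Theorems~\ref{thm:gen} and~\ref{thm:stab}, the first term has expectation at most $C(N^{-1/2}+\eta^2T)$. Theorem~\ref{thm:opt} bounds the second term, and \eqref{eq:q} bounds the third. The stated step size satisfies \eqref{eq:par}, as well as $\eta^2T\le T^{-1/3}$ and $(\eta T)^{-1}\le C(T^{-1/3}+N^{-1/2})$.
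\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $X(x)$ be one of the norms on the right of \eqref{eq:G}. Then $|X(x)-X(x')|$ is at most the norm of an average of $n_k$ independent centered vectors of length at most $C\|x-x'\|$. By the bounded differences inequality, its sub-Gaussian norm is at most $C\|x-x'\|/\sqrt N$. Also $\E X(x_1)\le C/\sqrt N$. Dudley's entropy bound \cite[Section 8.1]{ver} gives $\E\sup_\X X\le C\sqrt{d/N}$. Combine this with \eqref{eq:dec} and Theorem~\ref{thm:opt}.

(ii) The examples used are now independent draws from the $P_k$. Lemmas~\ref{lem:chain} and~\ref{lem:track} and the proof of Theorem~\ref{thm:opt} apply with $f_k$ and $F$ in place of $f_{k,S}$ and $F_S$, with conditioning only on past draws, and with $q=0$.
\end{proof}

\subsection{Strongly Convex Setting}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Here $t\|s_t\|\le8L_f^K/\mu$. Lemma~\ref{lem:track} and \eqref{eq:q} therefore give $\E\|r_t\|^2\le C(1/t+1/N)$. Since $H$ is $\mu$-strongly convex and Lipschitz, $\mu\delta_t^2/2\le h_t\le3L_f^K\delta_t$. In particular, $h_t\le C$.

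Apply \eqref{eq:step} with $z=(1-\theta)x_t+\theta x_*$ and $\theta=\mu\eta_t/2\le1/2$. The last two terms of \eqref{eq:step} sum to at most $\eta_t^2\|r_t\|^2/2$. Hence
\[
h_{t+1}\le(1-\theta)h_t+\frac{\theta^2\delta_t^2}{2\eta_t}+\frac{\eta_t}2\|r_t\|^2\le\Bigl(1-\frac{\mu\eta_t}4\Bigr)h_t+\frac{\eta_t}2\|r_t\|^2.
\]
For $t\ge8L/\mu$ the contraction factor is $1-2/t$, so
\[
t(t-1)\E h_{t+1}\le(t-1)(t-2)\E h_t+C(1+t/N).
\]
Summing, and using $h_t\le C$ at the initial times, gives $\E h_T\le C(1/T+1/N)$. Finally,
\[
F(x_T)-F(x_*)\le\langle\nabla H(x_*),x_T-x_*\rangle+\tfrac L2\delta_T^2\le(1+L/\mu)h_T.\qedhere
\]
\end{proof}

\section{$K$-level Stochastic Optimization: Lower Bound}
This appendix proves Theorem~\ref{thm:lower}. Its auxiliary notation is independent of that in the previous appendix. The constants $c$ and $C$ are absolute, $N$ is sufficiently large, and $o(\cdot)$ refers to $N\to\infty$, uniformly in the other parameters. A problem with fewer than $K$ levels is padded with identity maps, which do not change the iterates. A level with no randomness is estimated exactly by \eqref{eq:u}--\eqref{eq:v}.

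Put $\tau=\eta T$, and let $\beta$ be as in Definition~\ref{def:reg}. Since $\sum_sw_{s,T}=1$, we have $\beta\ge1/(4T)$. We set $w_{s,t}=0$ for $s>t$.

\subsection{Reductions}
Three problems on $\X=[-1,1]$ dispose of the extreme parameter values.

\emph{Few samples.} Let $f_1^\xi(x)=\xi x$, where $\xi$ is a sign with mean $\alpha$ or $-\alpha$. The output depends on at most $\min\{T,N\}$ independent signs. Take $\alpha=c/\sqrt{\min\{T,N\}}$. By Pinsker's inequality, the two laws of the output are within total variation distance $1/2$. For one of them the excess risk is therefore at least $\alpha/4$. This gives the term $N^{-1/2}$, and it proves the theorem for $T<N^{0.98}$.

\emph{Small steps.} Let $F(x)=-\alpha x$ with $\alpha=\min\{1,1/(2\tau)\}$. All iterates are at most $1/2$, so the excess risk is at least $\alpha/2$.

\emph{Large $\beta$.} Suppose that $\tau\ge1$. Let $f_1^\xi(x)=(x,\xi)$ for a uniform sign $\xi$. Let $f_2(x,a)=x^2/2-a^2x$, smoothly cut off outside $[-2,2]^2$. Every $F_S$ is convex, and $F(x)=x^2/2$. The iterates obey $x_{t+1}=(1-\eta)x_t+\eta a_t^2$ with $a_t=\sum_sw_{s,t}\xi_s$. Distinct draws have correlation $1/N\ge0$, so
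\[
\E a_t^2\ge\sum_sw_{s,t}^2\ge\beta/2.
\]
The last bound follows by induction from $(1-\beta_t)^2\beta/2+\beta_t^2\ge\beta/2$. Thus $\E x_t\ge c\beta$ for $t>T/2$. These iterates carry at least half of the output weight, and all iterates are nonnegative. By Jensen's inequality, the excess risk is at least $c\beta^2$.

It remains to prove a lower bound of $c\varepsilon$ in the following two cases, for each of which we also fix a length $\Delta$:
\[
\begin{array}{llll}
\text{Case I:}&T\ge8N\log N,&\varepsilon=T^{-1/3},&\Delta=T^{-1/6};\\[2pt]
\text{Case II:}&N^{0.98}\le T<8N\log N,&\varepsilon=N^{-0.49},&\Delta=N^{-0.02}.
\end{array}
\]
By the last two problems, we may assume that $\tau\ge1/\varepsilon$ and $\beta\le\sqrt\varepsilon$. In both cases it follows that $\tau\ge T^{1/3}$, $\eta\ge1/T$ and $\Delta\le\tau/\sqrt T$. Define
\[
(j,\lambda)=\begin{cases}(1,\ \Delta\sqrt T/\tau),&\beta\le T^{-1/2},\\ (2,\ \Delta/(\tau\beta)),&\beta>T^{-1/2},\end{cases}
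\qquad R=\frac{\Delta}{\log^2T},\qquad\bar h=\lambda\beta^{j/2}\log^3T.
\]
Then $\lambda\le1$. Moreover, $\tau\bar h$ equals $\Delta\sqrt{\beta T}\log^3T$ if $j=1$, and $\Delta\log^3T$ if $j=2$. Hence
\begin{equation}\label{eq:scales}
\bar h\le R/2,\qquad\eta\bar h\le\Delta T^{-3/4}\log^3T,\qquad\eta\bar h\le\beta.
\end{equation}
Finally, put
\[
t_0=\lceil T/4\rceil+1,\quad M=N^2,\quad\vartheta=\frac1{4T},\quad\theta=\frac1{16T^3},\quad\rho=N^{-0.03},\quad b_0=N^{-0.1}.
\]

\subsection{The Construction}
The domain $\X$ is the unit ball in the variables $x=(q,m,y)$. The scalar $q$ will count time, and $m\in\R^M$ will record the examples drawn. The vector $y$ has one coordinate $y_W$ for each subset $W\subseteq[M]$. We write $\mathbf e_i$ and $\mathbf e_W$ for coordinate vectors.

\textbf{Levels one and two.} An example at level one is a uniform pair $(z,\xi)\in[M]\times\{\pm1\}$. An example at level two is a uniform sign $\zeta$. Fix a smooth compactly supported function $\psi$ that equals the identity on $[-2,2]$. Let
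\[
f_1^{z,\xi}(x)=\bigl(x,\xi,\ell^z(x),b^z(x)\bigr),\qquad f_2^\zeta(x,a,\ell,b)=\bigl(x,a,\ell,b,\zeta,\zeta\psi(a)\bigr),
\]
where
\[
\begin{array}{lll}
\text{Case I:}&\ell^z(x)=-\vartheta(q+m_z)+\sum_{W\not\ni z}y_W^2,&b^z_W(x)=0;\\[3pt]
\text{Case II:}&\ell^z(x)=-\vartheta(q+m_z),&b^z_W(x)=(\rho-\one_{z\in W})\,y_W^2.
\end{array}
\]

\textbf{Level three.} The convex sets
\[
\mathcal C_W=\{(q,m):\ q=\vartheta\eta(t_0-1),\ \ m_i\ge\theta\text{ for }i\in W,\ \ m_i=0\text{ for }i\notin W\}
\]
are at distance at least $\theta$ from each other. So the functions
\[
\chi_W(q,m)=\bigl(1-9\theta^{-2}\operatorname{dist}^2((q,m),\mathcal C_W)\bigr)_+^2
\]
have disjoint supports. Let $h(\delta)=\pm\lambda\delta^j$, with the sign chosen in Lemma~\ref{lem:noise}. Let $\chi(x,\delta)$ be a fixed smooth function of $\|x\|^2+\delta^2$ that equals one on $[0,9]$ and zero on $[16,\infty)$. Define
\begin{align*}
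\varrho(y,h)&=\sqrt{\|y\|^2+R^2+(|h|-R)_+^2},\\
\Psi(x,\delta)&=-\chi(x,\delta)\Bigl[h(\delta)\,\varrho(y,h(\delta))+\theta^2\delta\sum_Wy_W\chi_W(q,m)\Bigr],\\
\phi(b)&=\Bigl(1+\sum_W(b_W-b_0)_+^2\Bigr)^{1/2}.
\end{align*}
The third level is the deterministic function
\[
f_3(x,a,\ell,b,a',p)=\ell+\phi(b)+\Psi\bigl(x,\,p-\psi(a)\psi(a')\bigr).
\]

\begin{lemma}\label{lem:valid}
This problem satisfies Assumptions~\ref{as:lip}--\ref{as:noise} with absolute constants. The function $F$ and every $F_S$ are convex.
\end{lemma}
\begin{proof}
On $\X$, the maps $\ell^z$ and $b^z$ and their Jacobians are bounded and Lipschitz with absolute constants. For $b^z$ this holds in Frobenius norm, because its Jacobian is diagonal with entries $2(\rho-\one_{z\in W})y_W$. The identity blocks of $\nabla f_1$ and $\nabla f_2$ have operator norm one and cancel in differences. Only one entry of $\nabla f_2$ varies. This settles the first two levels.

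For level three, we bound operator norms of Hessians almost everywhere; all functions involved have locally Lipschitz gradients. The function $\phi$ has gradient and Hessian of norm at most one. Next, $\|\nabla\varrho\|\le1$, $\|\nabla^2\varrho\|_{\rm op}\le1/\varrho$ and $|h|\le\sqrt2\varrho$. So $(y,h)\mapsto h\varrho(y,h)$ has Hessian of norm at most $4$. The squared distance to a convex set has $2$-Lipschitz gradient, whose norm is twice the distance. Hence $\|\nabla\chi_W\|\le C/\theta$ and $\|\nabla^2\chi_W\|_{\rm op}\le C/\theta^2$. The supports of the $\chi_W$ are disjoint, and $\lambda,R,\theta\le1$. It follows that the bracket in $\Psi$ has bounded value, gradient and Hessian on the support of $\chi$. Therefore $f_3$ is Lipschitz with Lipschitz gradient.

In $F$ and in $F_S$, the inputs of level three satisfy $p=\psi(a)\psi(a')$. Also $\Psi(x,0)=0$. Each of these risks is therefore
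\begin{equation}\label{eq:FQ}
\E_{z\sim Q}\,\ell^z(x)+\phi\bigl(\E_{z\sim Q}\,b^z(x)\bigr),
\end{equation}
where $Q$ is the population or the empirical law of $z$. The first term is convex, and in Case I the second is constant. In Case II,
\[
\bigl((\rho-Q(W))y_W^2-b_0\bigr)_+=\bigl((\rho-Q(W))_+\,y_W^2-b_0\bigr)_+
\]
is convex and nonnegative. The function $\sqrt{1+\|\cdot\|^2}$ is convex and nondecreasing on the nonnegative orthant, so the second term is convex.
\end{proof}

\subsection{The Estimator Noise}
Let $(z_t,\xi_t)$ and $\zeta_t$ be the draws at time $t$. By \eqref{eq:u}, the estimates of $a$, $a'$ and $p$ are
\[
a_t=\sum_sw_{s,t}\xi_s,\qquad a_t'=\sum_sw_{s,t}\zeta_s,\qquad p_t=\sum_sw_{s,t}\xi_s\zeta_s.
\]
The last formula uses $a_t-(1-\beta_t)a_{t-1}=\beta_t\xi_t$. None of these estimates depends on the iterates. Define
\[
\delta_t=p_t-a_ta_t',\qquad h_t=h(\delta_t),\qquad Z_t=\eta\sum_{t_0<i<t}h_i,\qquad\bar Z=\sum_{t>t_0}\pi_tZ_t.
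\]
Since $|\delta_t|\le2$, the cutoff $\chi$ equals one near every point at which SVMR evaluates it.

\begin{lemma}\label{lem:noise}
For one of the two signs in the definition of $h$, the following event $\mathcal E$ has probability at least $c$:
\[
|\delta_{t_0}|\ge\beta/2,\qquad\bar Z\ge c\Delta,\qquad\max_{t>t_0}|h_t|\le\bar h,\qquad\max_{t>t_0}|Z_t|\le\Delta\log^3T.
\]
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the empirical means of $\xi$ and $\zeta$ lie in $[-1/2,1/2]$. Condition on such an $S$. The signs $\xi_s,\zeta_s$ are then independent and satisfy the hypothesis of Lemma~\ref{lem:poly}. Let $\tilde\xi_s,\tilde\zeta_s$ be their centered versions. A weighted covariance is invariant under shifts, so
\begin{equation}\label{eq:chaos}
\delta_t=\sum_{s,s'}\bigl(w_{s,t}\one_{s=s'}-w_{s,t}w_{s',t}\bigr)\tilde\xi_s\tilde\zeta_{s'}.
\end{equation}
The products $\tilde\xi_s\tilde\zeta_{s'}$ are orthogonal, with second moments in $[9/16,1]$.

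\emph{Upper bounds.} Row $s$ of the coefficient matrix in \eqref{eq:chaos} has $\ell_1$ norm at most $2w_{s,t}$. Hence $\E\delta_t^2\le4\sum_sw_{s,t}^2\le16\beta$ for $t\ge t_0$. For fixed $s$ and $t\ge\max\{s,t_0\}$, the weights $w_{s,t}$ are at most $4\beta$ and satisfy $w_{s,t+1}\le(1-\beta)w_{s,t}$. So $\sum_{t>t_0}w_{s,t}\le4$, which gives
\[
\E\Bigl(\sum_{t_0<i<t}\delta_i\Bigr)^2\le64T.
\]
If $j=1$, this means that $\|Z_t\|_2\le8\Delta$. By Lemma~\ref{lem:poly} and a union bound, with probability $1-o(1)$ we have $|h_t|\le\bar h$ for all $t>t_0$, and also $|Z_t|\le\Delta\log^3T$ if $j=1$. If $j=2$, the bound on $Z_t$ follows from $|Z_t|\le\tau\bar h$.

\emph{The value at $t_0$.} Given the earlier draws, $\delta_{t_0}$ is affine in each of $\xi_{t_0}$ and $\zeta_{t_0}$. The coefficient of their product is $\beta_{t_0}(1-\beta_{t_0})\ge\beta/2$, because $\beta\le\beta_{t_0}\le4\beta\le1/2$. So one of the four sign pairs gives $|\delta_{t_0}|\ge\beta/2$. That pair has probability at least $1/16$.

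\emph{The size of $\bar Z$.} Condition also on the draws up to time $t_0$, and write $\E'$ for the conditional expectation. We have $\bar Z=\eta\sum_{i>t_0}\Lambda_ih_i$, where $\Lambda_i=\sum_{t>i}\pi_t\ge1-i/T$.

Let $T/2\le i\le3T/4$. Since $\beta\ge1/(4T)$, the last $\lceil1/(20\beta)\rceil$ indices $s\le i$ all exceed $t_0$. Their weights $w_{s,i}$ sum to at least $1-e^{-1/20}$. With Cauchy--Schwarz, this gives
\begin{equation}\label{eq:mass}
\sum_{s>t_0}w_{s,i}\ge c,\qquad\sum_{s>t_0}w_{s,i}^2\ge c\beta.
\end{equation}
Under $\E'$, each diagonal term $\tilde\xi_s\tilde\zeta_s$ with $s>t_0$ is still orthogonal to all other terms of \eqref{eq:chaos}. For every $i>t_0$, its coefficient in $\delta_i$ is $w_{s,i}(1-w_{s,i})\ge w_{s,i}/2$.

If $j=1$, then by \eqref{eq:mass} the coefficients of these terms in $\sum_{i>t_0}\Lambda_i\delta_i$ sum to at least $cT$. Their squares therefore sum to at least $cT$, and $\E'\bar Z^2\ge c\lambda^2\eta^2T=c\Delta^2$. If $j=2$, then \eqref{eq:mass} gives $\E'\delta_i^2\ge c\beta$ for $T/2\le i\le3T/4$, so $|\E'\bar Z|\ge c\lambda\tau\beta=c\Delta$.

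In both cases, Lemma~\ref{lem:poly} shows that $|\bar Z|\ge c\Delta$ with conditional probability at least $c$. So $\mathcal E$, with $|\bar Z|$ in place of $\bar Z$, has unconditional probability at least $c$. Changing the sign of $h$ changes the sign of $\bar Z$ and preserves the other conditions. One sign therefore retains half of this probability.
\end{proof}

\subsection{The Trajectory}
We first analyze a scalar recursion and then show that SVMR follows it. Let $\gamma_t=0$ for $t\le t_0$, and let
\begin{equation}\label{eq:gamma}
\gamma_{t_0+1}=\eta\theta^2\delta_{t_0},\qquad\gamma_{t+1}=\gamma_t\Bigl(1+\frac{\eta h_t}{\sqrt{\gamma_t^2+R^2}}\Bigr)\quad(t>t_0).
\end{equation}
To control this sequence outside $\mathcal E$, we clip $h_t$ to $[-\bar h,\bar h]$ and $\gamma_{t+1}$ to $[-1,1]$ in \eqref{eq:gamma}. Then $\gamma_t$ is determined by the draws before time $t$. By \eqref{eq:scales}, we always have $|\gamma_{t+1}-\gamma_t|\le\beta$.

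\begin{lemma}\label{lem:gamma}
On $\mathcal E$ no clipping occurs, $|\gamma_t|\le1/4$ for all $t$, and $|\sum_t\pi_t\gamma_t|\ge c\Delta$.
\end{lemma}
\begin{proof}
Put $\alpha_t=\eta h_t/\sqrt{\gamma_t^2+R^2}$. On $\mathcal E$ we have $|\alpha_t|\le\eta\bar h/R\le1/2$. So all $\gamma_t$ with $t>t_0$ have the same sign. Let $r_t=|\gamma_t|$ and
\[
\Gamma(r)=\int_R^r\frac{\sqrt{s^2+R^2}}{s}\,ds.
\]
For $r>0$ we have $\Gamma(r)/\sqrt2\le r\le R+\Gamma(r)_+$ and $|\Gamma''(r)|\le R/r^2$. For $r\le R$ we also have $|\Gamma(r)|\le\sqrt2R\log(R/r)$.

On $\mathcal E$, $T^{-9}\le r_{t_0+1}\le R$. Hence $|\Gamma(r_{t_0+1})|\le CR\log T=o(\Delta)$. For an unclipped step, Taylor's theorem gives
\[
|\Gamma(r_{t+1})-\Gamma(r_t)-\eta h_t|\le2R\alpha_t^2\le2\eta^2\bar h^2/R.
\]
By \eqref{eq:scales}, these errors sum to at most $2\Delta T^{-1/2}\log^8T=o(\Delta)$. The unclipped recursion therefore satisfies $\Gamma(r_t)=Z_t+o(\Delta)$, uniformly in $t>t_0$. It follows that $r_t\le R+\Delta\log^3T+o(\Delta)\le1/4$, so clipping is never needed. It also follows that $\sum_t\pi_tr_t\ge(\bar Z-o(\Delta))/\sqrt2\ge c\Delta$.
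\end{proof}

Let $U=\{z_1,\dots,z_{t_0-1}\}$, and let $Q$ be the empirical law of $z$ in $S_1$.

\begin{lemma}\label{lem:follow}
Let $L_f$ be a sufficiently large absolute constant. On $\mathcal E$, except for an event of probability $o(1)$, the iterates of SVMR satisfy $y_t=\gamma_t\mathbf e_U$ for all $t\le T$.
\end{lemma}
\begin{proof}
\emph{Exceptional events.} In Case I, the first $t_0-1$ draws miss some example with probability at most $Ne^{-T/(4N)}\le1/N$. So we may assume that $Q(U)=1$.

In Case II, consider the first $n'=\lceil2\rho N\rceil<t_0$ draws. The expected number of them that repeat an earlier index is at most $n'^2/N=o(n')$. By Markov's inequality, we may assume that $Q(U)\ge\rho$.

Case II needs one more event. Let $\omega_t$ be either $\gamma_t^2$ or $2\gamma_t$. Define $\mathcal D_t=0$ for $t\le t_0$, and for $t>t_0$ let
\[
\mathcal D_t=(1-\beta_t)\mathcal D_{t-1}+\bigl(Q(U)-\one_{z_t\in U}\bigr)\bigl(\omega_t-(1-\beta_t)\omega_{t-1}\bigr).
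\]
Along the trajectory $y_t=\gamma_t\mathbf e_U$, these two sequences are the errors in estimating $b_U$ and its derivative. Given $S$, the added terms are martingale differences bounded by $10\beta$. Their weights in $\mathcal D_t$ are deterministic, with squares summing to at most $1/\beta$. Azuma's inequality gives
\[
\Pr(|\mathcal D_t|>b_0)\le2\exp\bigl(-b_0^2/(200\beta)\bigr)\le2\exp\bigl(-N^{0.045}/200\bigr).
\]
So we may assume that $|\mathcal D_t|\le b_0$ for all $t$ and both choices of $\omega$.

\emph{Induction.} We show that no projection is active and that
\begin{equation}\label{eq:traj}
q_t=\vartheta\eta(t-1),\qquad m_t=\vartheta\eta\sum_{i<t}\sum_{s\le i}w_{s,i}\mathbf e_{z_s},\qquad y_t=\gamma_t\mathbf e_U.
\end{equation}
Each of these three blocks has norm at most $1/4$, so these points lie in the interior of $\X$.

Suppose that \eqref{eq:traj} holds up to time $t$. Let $\hat b_t$ be the estimate of $b$. Let $v_t^\ell$ and $v_t^b$ be the blocks of the level-one Jacobian estimate, before projection, that correspond to $\ell$ and $b$. In Case I, every drawn $z$ lies in $U$, so $\nabla_y\ell^z$ vanishes on $\R\mathbf e_U$. In both cases, therefore,
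\[
v_t^\ell=-\vartheta\Bigl(1,\ \sum_sw_{s,t}\mathbf e_{z_s},\ 0\Bigr).
\]
In Case I, $\hat b_t$ and $v_t^b$ are zero. In Case II, only their entries indexed by $U$ can be nonzero. The bounds on $\mathcal D_t$ give $\|v_t^b\|\le2$ and
\[
\hat b_{t,U}\le(\rho-Q(U))\gamma_t^2+b_0\le b_0.
\]
Thus $\nabla\phi(\hat b_t)=0$ in both cases, and the level-one Jacobian estimate has bounded operator norm. For $|a|\le1$, the Jacobian $\nabla f_2^\zeta$ depends only on $\zeta$, so its estimate is a convex combination of sample Jacobians. Level three is estimated exactly. Hence $\Pi_{L_f}$ is inactive.

The copies of $x$ are estimated exactly, and the output $\xi$ of level one has zero derivative. So the product in \eqref{eq:x} is
\[
g_t=v_t^\ell+v_t^b\,\nabla\phi(\hat b_t)+\nabla_x\Psi(x_t,\delta_t)=v_t^\ell+\nabla_x\Psi(x_t,\delta_t).
\]
There are three possibilities.
\begin{itemize}
\item If $t<t_0$, then $|q_t-\vartheta\eta(t_0-1)|\ge\vartheta\eta\ge\theta$, so every $\chi_W$ vanishes near $x_t$. Since $y_t=0$, we get $\nabla_x\Psi=0$.
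\item If $t=t_0$, then $m_t$ has support $U$, and its nonzero entries are at least $\vartheta\eta\beta\ge\theta$. So $(q_t,m_t)\in\mathcal C_U$. Since $y_t=0$, we get $\nabla_x\Psi=(0,0,-\theta^2\delta_{t_0}\mathbf e_U)$.
\item If $t>t_0$, every $\chi_W$ again vanishes near $x_t$, and $|h_t|\le R$. So $\nabla_x\Psi=\bigl(0,0,-h_ty_t/\sqrt{\|y_t\|^2+R^2}\bigr)$.
\end{itemize}
In each case the update agrees with \eqref{eq:gamma}, and \eqref{eq:traj} holds at time $t+1$.
\end{proof}

\subsection{The Excess Risk}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:valid}, the problem satisfies the assumptions. By Lemmas~\ref{lem:noise}--\ref{lem:follow}, with probability at least $c$ the output is $A(S)=(\hat q,\hat m,\hat\gamma\mathbf e_U)$ with $|\hat\gamma|\ge c\Delta$. The point $(\hat q,\hat m,0)$ is feasible, so
\[
F(A(S))-F(x_*)\ge F(\hat q,\hat m,\hat\gamma\mathbf e_U)-F(\hat q,\hat m,0).
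\]
The population probability of $U$ is $|U|/M\le1/N$. By \eqref{eq:FQ}, in Case I the right side is at least
\[
(1-1/N)\hat\gamma^2\ge cT^{-1/3}.
\]
In Case II we have $(\rho-1/N)\hat\gamma^2-b_0\ge cN^{-0.07}$, so the right side is at least $cN^{-0.14}\ge c\varepsilon$. Outside this event, $F(A(S))-F(x_*)$ is nonnegative. The excess risk is therefore at least $c\varepsilon$ in both cases. Together with the reductions, this proves the theorem.
\end{proof}

\end{document}
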